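# A Short Proof and a Correction of the Packet-Level Delay Bound in Time-Sensitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammadpour, Stai and Le Boudec bounded the delay of flows with packet-level arrival curves at a FIFO system with a known service curve and line rate. Their proof passes through g-regulation and a chain of lemmas. We prove the bound in one paragraph from the definitions, by counting the packets in a single interval. One correction is necessary: the original formula can fail when the service curve has a plateau, and its lower pseudo-inverse must be replaced by the upper one. The two formulas coincide unless a plateau lies exactly at a value of the traffic envelope. The same paragraph gives the exact worst-case delay, provided that the arrival curves are sub-additive and left-continuous and that the service curve can be met for every finite conforming input. Under these conditions it implies every valid instance of the original formula. The tightness proof only postpones one packet.

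## I. Introduction

Sources in IEEE Time-Sensitive Networking (TSN) and IETF Deterministic Networking (DetNet) declare how many packets they may send per interval. Network calculus [3], the usual tool for bounding delays in such networks, counts bits instead. Mohammadpour, Stai and Le Boudec [1] showed that converting packets to bits loses accuracy. Their main result [1, Theorem 1] concerns a FIFO system with service curve $\beta$ and line rate $c$, where flow $i$ has packet-level arrival curve $\alpha_i$ and maximum packet length $L_i^{\max}$. It states that a packet of flow $f$ with length $l$ has response time at most

$$h(w,\beta)+\frac lc,\qquad\text{where}\quad w(u)=\sum_{i=1}^M L_i^{\max}\alpha_i^+(u)-L_f^{\max}. \tag{1}$$

Here $h$ is the horizontal deviation and $\alpha_i^+$ is the right limit of $\alpha_i$.

However, the proof in [1] is indirect, and one of its steps fails when $\beta$ has plateaus. In fact (1) is false in general: Section IV gives a system where it equals 2 and a packet has response time 3. The correct general statement computes the horizontal deviation with the upper pseudo-inverse of $\beta$.

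We prove the corrected statement for arbitrary service curves, with no auxiliary lemma (Theorem 1). It is exactly (1) unless $\beta$ has a plateau at a value of $w$. The method is to apply the service guarantee once, at the instant when $x$ bits of the packet have been sent, and to count the packets ahead of it. The choice $x=0$ gives the theorem of [1] in corrected form.

Keeping $x$ free costs nothing and shows that no strength has been lost. Under the assumptions of [1] on arrival curves, and if $\beta$ can be offered to every finite conforming input, the infimum over $x$ is the exact worst-case response time (Theorem 2). This contains the corrected tightness result of [1], which is limited to $c$-Lipschitz service curves. For such curves, the same construction also covers the TSN/DetNet interval constraints (Theorem 3).

Section II reviews earlier work and Section III fixes the model. Section IV contains the results and the proof of the bound. Section V compares them with [1], and Section VI concludes. The tightness proofs are in the Appendix.

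## II. Related Works

The classical delay bound is the horizontal deviation between a bit-level arrival curve and a service curve [3, Section 1.4]. For rate-latency service curves, it was improved in [2] by using the line rate. That letter is the closest precedent for our argument. It applies the service guarantee at the start of a transmission [2, Lemma 1] and then takes the upper pseudo-inverse of $\beta$. We borrow both ideas.

The bound for packet-level arrival curves is due to [1], as is the observation that a full $L_f^{\max}$ can be subtracted in (1). The proof there models the flow of interest with Chang's g-regulation [4]. It also relies on the packet-indexed form of arrival curves [5] and on identities between pseudo-inverses [6]. All our statements about [1] refer to its arXiv version.

More recently, Jiang [7] obtained a packet delay bound for bit-level arrival curves. As restated in [8, Proposition 3], it also uses the upper pseudo-inverse of the service curve. In [8] it is applied to TSN flows after they are converted to token buckets.

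The tightness proofs in [1] and [2] feed greedy sources to a fluid server and then convert the fluid output into packet transmissions. Ours has no fluid server. It uses greedy sources reversed in time, a known device for proving tightness of output bounds [3, Section 1.4]. The idea of separating two bursts by $\varepsilon$, used in Theorem 3, comes from [1].

## III. System Model and Prerequisites

### A. System Model

The model is that of [1]. Flows $1,\dots,M$ share a FIFO queue, and packets are numbered in the order in which they join it. Packet $k$ has length $l_k>0$ and arrives as a whole at time $A_k\ge0$. Packets of flow $i$ have lengths in $[L_i^{\min},L_i^{\max}]$.

A *schedule* gives each packet a start time $Q_k\ge A_k$. The packet is sent at rate $c$ without preemption and leaves at $D_k=Q_k+l_k/c\le Q_{k+1}$. Its *response time* is $D_k-A_k$. With $[z]^+=\max\{z,0\}$, the cumulative input and output are

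$$\mathcal A(t)=\sum_{k:\,A_k<t}l_k,\qquad \mathcal D(t)=\sum_k\min\{l_k,\;c[t-Q_k]^+\}.$$

The service curve $\beta:[0,\infty)\to[0,\infty]$ is non-decreasing, with $\beta(0)=0$. A schedule is *valid* if for every $t\ge0$ there is some $s\in[0,t]$ with

$$\beta(t-s)\le\mathcal D(t)-\mathcal A(s). \tag{2}$$

A system offers the service curve $\beta$ if the schedules that it produces are valid.

### B. Packet-level Arrival-Curve

The function $\alpha_i$ is non-decreasing and integer-valued, with $\alpha_i(0)=0$ and $\alpha_i^+(0)\ge1$. An input is *conforming* if each flow $i$ has at most $\alpha_i(t-s)$ packets in every interval $[s,t)$. Letting $t$ decrease to $s+u$ shows that flow $i$ then has at most $\alpha_i^+(u)$ packets in the closed interval $[s,s+u]$.

As in [1], each $\alpha_i$ is assumed to be left-continuous and sub-additive. Only the tightness results use these two properties. A *trace* is a conforming input together with a valid schedule.

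The TSN/DetNet constraint has two readings [1]:

1. *Sliding interval* $(\tau,K)$: every interval $[t,t+\tau)$ contains at most $K$ packets. The arrival curve is $K\lceil t/\tau\rceil$.
2. *Fixed interval* $(\tau,K)$: for some $\theta\ge0$, no packet arrives before $\theta$, and each interval $[\theta+j\tau,\theta+(j+1)\tau)$, $j=0,1,\dots$, contains at most $K$ packets. An interval of length $t>0$ meets at most $\lceil t/\tau\rceil+1$ of these, which gives the arrival curve $K\lceil t/\tau\rceil+K$ for $t>0$.

### C. Pseudo-inverses and Horizontal Deviations

The lower and upper pseudo-inverses of $\beta$ are

$$\beta^\downarrow(y)=\inf\{v\ge0:\beta(v)\ge y\},\qquad \beta^\uparrow(y)=\sup\{v\ge0:\beta(v)\le y\}.$$

They take values in $[0,\infty]$, and each defines a horizontal deviation:

$$h(w,\beta)=\sup_{u\ge0}\{\beta^\downarrow(w(u))-u\},\qquad h^\uparrow(w,\beta)=\sup_{u\ge0}\{\beta^\uparrow(w(u))-u\}.$$

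By monotonicity, $\beta^\downarrow(y)\le\beta^\uparrow(y)$, and $\beta$ equals $y$ strictly between these two points. Hence $h\le h^\uparrow$. Equality holds unless $\beta$ has a *plateau* at a value of $w$, that is, unless $\beta$ equals some $w(u)$ on an interval of positive length.

## IV. Delay Bounds for Packet-Level Arrival-Curves

From now on, $f$ is the flow of interest and $w$ is the function in (1).

**Theorem 1.** *In every trace, a packet of flow $f$ with length $l$ has response time at most*

$$h^\uparrow(w+x,\beta)+\frac{l-x}{c}\qquad\text{for every }x\in[0,l). \tag{3}$$

*In particular:*

*(i) its response time is at most $h^\uparrow(w,\beta)+l/c$;*

*(ii) every packet of flow $f$ has response time at most $h^\uparrow(w,\beta)+L_f^{\max}/c$.*

*Proof.* Let $n$ be the index of the packet and $S=l_1+\dots+l_{n-1}$. At time $t=Q_n+x/c$ we have $\mathcal D(t)=S+x$, so (2) gives an $s\le t$ with

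$$\beta(t-s)\le S-\mathcal A(s)+x.$$

As $\beta\ge0$ and $x<l$, this forces $\mathcal A(s)<S+l$, so $u=A_n-s$ is non-negative. Thus $S-\mathcal A(s)$ is the total length of the packets ahead of $n$ that arrive in $[s,A_n]$. This interval contains at most $\alpha_i^+(u)$ packets of each flow $i$, and one of those of flow $f$ is $n$ itself. Therefore $S-\mathcal A(s)\le w(u)$, so $\beta(t-s)\le w(u)+x$, and

$$t-A_n=(t-s)-u\le\beta^\uparrow(w(u)+x)-u. \tag{4}$$

Adding $D_n-t=(l-x)/c$ gives (3). Item (i) is the case $x=0$, and (ii) follows from $l\le L_f^{\max}$. ∎

Items (i) and (ii) are the two items of [1, Theorem 1] with $h^\uparrow$ in place of $h$. By Section III-C, they are identical to those items when $\beta$ has no plateau at a value of $w$. This covers all strictly increasing service curves. It also covers the rate-latency curves $R[t-T]^+$, $R>0$, whenever $w(0)>0$, for instance with two or more flows. In general, the replacement cannot be avoided.

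**Example.** Take $c=1$ and a single flow of unit-length packets, with

$$\alpha_1(t)=2\lceil t/4\rceil,\qquad \beta(t)=\min\{t,1\}+[t-2]^+.$$

The scheduler transmits whenever a packet is waiting, except that it pauses for one time unit after the very first packet. It offers $\beta$: in (2), take for $s$ the start of the current busy period, counting the pause as busy, or take $s=t$ if the system is idle.

Here $w(u)=2\lfloor u/4\rfloor+1$, $\beta^\downarrow(1)=1$, and $\beta^\downarrow(y)=y+1$ for $y>1$. Hence

$$h(w,\beta)=\max\Big\{1,\ \sup_{k\ge1}(2k+2-4k)\Big\}=1,$$

and (1) equals 2. But two packets that arrive at time 0 are sent during $[0,1]$ and $[2,3]$, so the second has response time 3. Since $\beta^\uparrow(1)=2$, item (i) gives exactly 3.

We next show that (3) cannot be improved. Define

$$\Delta^*(l)=\inf_{0\le x<l}\Big\{h^\uparrow(w+x,\beta)+\frac{l-x}{c}\Big\}.$$

Call the parameters *realizable* if every finite conforming input has at least one valid schedule. If they are not, no system with line rate $c$ can guarantee $\beta$ to these flows.

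**Theorem 2.** *Let $l\in[L_f^{\min},L_f^{\max}]$ be a packet length.*

*(i) Suppose that the parameters are realizable. For every real $d<\Delta^*(l)$, there is a trace in which a packet of flow $f$ with length $l$ has response time at least $d$. Hence $\Delta^*(l)$ is the supremum of the response times of such packets.*

*(ii) If $\beta$ is $c$-Lipschitz, then the parameters are realizable and $\Delta^*(l)=h^\uparrow(w,\beta)+l/c$. When this value is finite, some trace reaches it if and only if the supremum defining $h^\uparrow(w,\beta)$ is attained.*

Appendix A gives the proof. We choose an input for which the packet count in Theorem 1 is exact, take any valid schedule, and postpone its last packet.

A fixed-interval constraint is stricter than its arrival curve, so it needs a separate statement.

**Theorem 3.** *Let $\beta$ be $c$-Lipschitz. Let each flow $i$ have a sliding-interval or fixed-interval constraint $(\tau_i,K_i)$, with $\alpha_i$ as in Section III-B. For every real $d<h^\uparrow(w,\beta)+L_f^{\max}/c$, there is a trace that obeys these constraints and in which a packet of flow $f$ has response time at least $d$.*

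Appendix B obtains this by a small shift of the last arrivals in the previous construction.

## V. Comparison with the Original Bounds and Proofs

### A. The Bounds

**Corollary 1.** *For realizable parameters, (1) holds in all traces if and only if its value is at least $\Delta^*(l)$, in which case it follows from Theorem 1. For a $c$-Lipschitz $\beta$, this happens if and only if $h(w,\beta)=h^\uparrow(w,\beta)$.*

*Proof.* By Theorems 1 and 2(i), $\Delta^*(l)$ is the least valid bound. The second claim follows from Theorem 2(ii) and $h\le h^\uparrow$. ∎

The discrepancy with [1] arises in the last step of the proof of [1, Lemma 1]. There, $\beta^\uparrow(w(t))$ is replaced by $\beta^\downarrow(w(t))$ inside a supremum, by appeal to [2, Lemma 2]. That lemma removes a right limit in the variable $t$, whereas the step needs to remove one in the argument of $\beta^\downarrow$. The two operations differ when $w$ is a staircase. The packet-level examples in [1] use rate-latency curves and several flows, so the correction does not affect them.

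Without the Lipschitz condition, $x>0$ can give a strictly better bound. For example, let $\beta$ be $0$ on $[0,T]$ and infinite afterwards. Then item (i) gives $T+l/c$, while $\Delta^*(l)=T$.

The attainment condition in Theorem 2(ii) is implicit in the proof of [1, Theorem 2], which begins by choosing a maximizer. The condition can fail. Take $c=1$, one flow of unit packets with $\alpha_1(t)=\lceil t\rceil$, and let $\beta$ be the inverse of $y\mapsto y+y/(1+y)$. Then $h^\uparrow(w,\beta)=\sup_{k\ge0}k/(k+1)$, which is not attained.

### B. The Proofs

The proof of [1, Theorem 1] has three stages:

1. It rewrites the arrival curve of flow $f$ with packet indices and inverts it, to obtain a g-regularity constraint [1, Proposition 2].
2. It inverts $g$ again and adds bit-level curves for the other flows [1, Lemma 2].
3. It applies a queuing-delay bound [1, Lemma 1], which rests on [2, Lemmas 1 and 2].

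The only effect of the two inversions is to subtract $L_f^{\max}$. In the proof above, this subtraction is the remark that a packet is not ahead of itself. Counting directly in the interval supplied by (2) also removes the need for packet-indexed forms of the arrival and service constraints. The only function ever inverted is $\beta$, and only the definition of $\beta^\uparrow$ is used.

For tightness, [1] builds a fluid output by min-plus convolution, proves that it is Lipschitz, inverts it, and schedules every packet from it. This takes four auxiliary lemmas, and the interval constraints take two more. The Appendix needs none of them, because it changes the start time of one packet only.

## VI. Conclusion

The packet-level delay bound of [1], stated with the upper pseudo-inverse, follows from one use of the service guarantee and one packet count. For realizable parameters, optimizing the instant at which the guarantee is used gives the exact worst-case response time. The choice of pseudo-inverse matters only for service curves with plateaus, such as those of round-robin schedulers.

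## Appendix: Proofs of the Tightness Theorems

### A. Proof of Theorem 2

**(i) Step 1: the time horizon.** We find $U\ge0$ such that every $x\in[0,l)$ has some $u\in[0,U]$ with

$$\beta^\uparrow(w(u)+x)-u+\frac{l-x}{c}>d. \tag{5}$$

Choose $\delta>0$ with $d+\delta/c<\Delta^*(l)$. Let $y$ be one of the finitely many multiples of $\delta$ in $[0,l)$. By the definition of $\Delta^*(l)$, some $u=u_y$ makes the left side of (5) exceed $d+\delta/c$ at $x=y$. Since $\beta^\uparrow$ is non-decreasing, the same $u_y$ satisfies (5) for all $x\in[y,y+\delta)$. Take $U=\max_y u_y$.

**Step 2: the input.** For each $v\in[0,U]$, let flow $i$ send $\alpha_i^+(v)-\alpha_i(v)$ packets at time $U-v$. Since $\alpha_i$ is a left-continuous integer staircase with $\alpha_i(0)=0$, the flow has exactly $\alpha_i^+(u)$ packets in $[U-u,U]$ for every $u\in[0,U]$.

This input is finite. To see that it conforms, count the packets of flow $i$ in $[s,t)$:

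- If $t\le U$, there are $\alpha_i^+(U-s)-\alpha_i^+(U-t)\le\alpha_i(t-s)$, by sub-additivity.
- If $s\le U<t$, there are $\alpha_i^+(U-s)\le\alpha_i(t-s)$, by monotonicity.
- If $s>U$, there are none.

Flow $f$ sends at least one packet at time $U$. Place one such packet last in the queue, call it $n$, and give it length $l$. Give every other packet the maximum length of its flow, and let $S$ be the total length of these other packets. Then

$$S-\mathcal A(U-u)=w(u)\qquad\text{for all }u\in[0,U]. \tag{6}$$

**Step 3: the schedule.** By realizability, this input has a valid schedule $(Q_k)$. If $D_n\ge U+d$, we are done. Otherwise, postpone the start of packet $n$ from $Q_n$ to $Q'=U+d-l/c$, so that it leaves at $U+d$. We check (2) for the new schedule.

- If $t\le Q_n$, then $\mathcal D(t)$ has not changed.
- If $t\ge U+d$, all packets have left, and $s=t$ works.
- If $Q_n<t<U+d$, then $\mathcal D(t)=S+x$ with $x=c[t-Q']^+\in[0,l)$. Take $u$ from (5) and put $s=U-u$, so that $0\le s\le U\le Q_n<t$. Since $t\le Q'+x/c$,
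$$t-s\le d-\frac{l-x}{c}+u<\beta^\uparrow(w(u)+x).$$
Hence $\beta(t-s)\le w(u)+x$, which equals $\mathcal D(t)-\mathcal A(s)$ by (6).

The new schedule is therefore valid, and packet $n$ has response time $d$.

**(ii)** Let $\beta$ be $c$-Lipschitz, so that $\beta(v)\le cv$. For any finite input, use the schedule that never idles while a packet waits. Given $t$, let $s$ be the start of the current busy period, or $s=t$ if the link is idle. Then $\mathcal D(t)-\mathcal A(s)=c(t-s)\ge\beta(t-s)$. This proves realizability.

Next, $\beta(v)\le y$ implies $\beta(v+x/c)\le y+x$. Thus $\beta^\uparrow(y+x)\ge\beta^\uparrow(y)+x/c$, and the infimum defining $\Delta^*(l)$ is attained at $x=0$.

Now let $\Delta^*(l)$ be finite. If a packet reaches this value, then (4) with $x=0$ shows that the supremum defining $h^\uparrow(w,\beta)$ is attained.

Conversely, suppose that this supremum is attained at a point $U$. Apply Steps 2 and 3 with this $U$ and with $d=\Delta^*(l)$. Then $Q'=\beta^\uparrow(w(U))$, so $\beta(Q')\le w(U)$ by continuity. Only the third case of Step 3 used (5). In that case $s=0$ now works, because

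$$\beta(t)\le\beta(Q')+x\le w(U)+x=\mathcal D(t)-\mathcal A(0).$$

So packet $n$ has response time at least $\Delta^*(l)$, and equality holds by Theorem 1. ∎

### B. Proof of Theorem 3

Let $l=L_f^{\max}$. By Theorem 2(ii), there is an $\varepsilon>0$ with $d+\varepsilon<\Delta^*(l)$. Apply Steps 1 and 2 with $d+\varepsilon$ in place of $d$. In the resulting input, flow $i$ sends a batch of $K_i$ packets at each non-negative time $U-j\tau_i$, $j=0,1,\dots$. A fixed-interval flow also sends an extra batch of $K_i$ packets at time $U$. If $f$ is such a flow, count packet $n$ in its extra batch.

Move packet $n$ and all extra batches to time $U+\varepsilon$, keeping $n$ last. A sliding-interval flow still obeys its constraint, since a window of length $\tau_i$ that contains $U+\varepsilon$ contains packets of its last batch only. A fixed-interval flow now has at most one batch in each interval

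$$[\,U+\varepsilon+j\tau_i,\ U+\varepsilon+(j+1)\tau_i\,),\qquad j\in\mathbb Z.$$

The new input has a valid schedule, by the proof of Theorem 2(ii). Also, (6) still holds, because $\mathcal A$ is unchanged on $[0,U]$, and we still have $Q_n\ge U$. Step 3 therefore gives a valid schedule with $D_n\ge U+d+\varepsilon=A_n+d$.

Finally, shift the whole trace later by $\max_i\tau_i$. This preserves (2) and all response times, and it gives every fixed-interval flow an offset $\theta\ge0$ no later than its first packet. ∎
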